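# A short proof of Yukich's uniform exponential bound for the empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class $\mathfrak F$ of functions with values in $[-1,1]$ whose $L^2$ covering numbers, uniformly over empirical measures, are at most $\exp(C/\delta^{2-\varepsilon})$ for $\delta\le\delta_0$, where $0<\varepsilon<1$. Under a measurability assumption, Yukich's theorem bounds the probability that the normalized empirical process exceeds $M$ in absolute value on $\mathfrak F$ by $8\exp(-M^2/5)$, for every sample size and every $M$ above an explicit threshold. We prove this with a smaller threshold and without the factor 8. In place of the chaining sum, one covering step shows that the best constant $K$ in a local moment bound satisfies $K\le\frac54(\frac58M+\frac1{100}K)$. No concentration inequality for suprema is needed.

*Key words and phrases:* empirical process, uniform entropy, exponential bounds, symmetrization.

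## § 1. Introduction

Throughout, $\xi_1,\xi_2,\ldots$ are the coordinates on a countable power of a probability space $(X,\mathfrak A,P)$, and $\mathfrak F$ is a nonempty class of measurable functions $f\colon X\to[-1,1]$. We study the supremum over $\mathfrak F$ of the absolute value of

$$\nu_n(f):=n^{-1/2}\sum_{i=1}^n\Big(f(\xi_i)-\int f\,dP\Big).$$

As in [13, § 3], we assume for every $n$ that $\sup_{\mathfrak F}|\nu_n(f)|$ and $\sup_{\mathfrak F}|\nu_n(f)-\nu_n'(f)|$ are measurable for the product $\sigma$-fields, where $\nu_n'$ is formed from a second, independent sample. The size of $\mathfrak F$ is measured by Pollard's entropy [11].

**Definition.** $N(\delta,\mathfrak F)$ is the least $m$ such that, for every empirical measure $\mu$ of an even number of points of $X$, not necessarily distinct, $\mathfrak F$ is covered by $m$ balls of radius $\delta$ in $L^2(\mu)$ with centres in $\mathfrak F$.

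This is the description of $N(\delta,\mathfrak F)$ by the values of $P_{2n}$ which is given in [13, § 1] and used in the proof there.

Yukich [13, Theorem 1] deduces a Gaussian tail bound, uniform in $n$, from an estimate on $N(\delta,\mathfrak F)$. His method is symmetrization followed by chaining. Related bounds are due to Alexander [1] and Massart [9]. The usual route today estimates the mean of the supremum by symmetrization and Dudley's chaining bound ([5], [12, Chapter 8]), and then applies the bounded differences inequality [10]. Dirksen [4] avoids the concentration step by chaining in $L^q$, but retains the telescoping sum and the union bound over its levels.

The proof below has no sequence of nets, no telescoping sum, no series or entropy integral to estimate, and no concentration step. We take the best constant in a moment bound for all balls of $\mathfrak F$, cut one ball into pieces, and solve the resulting linear inequality. Beyond the inequalities of Jensen, Minkowski and Markov we use only Hoeffding's lemma, whose proof is included.

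The ingredients have precedents. Enlarging the auxiliary sample to improve the exponent goes back to Devroye [3], and randomizing within the rows of an array follows Catoni [2]. Matching the order of a moment to the logarithm of a cardinality is standard in chaining; see [4] and Latała and Tkocz [8]. Absorbing a small multiple of the unknown is familiar from the net bound for an operator norm [12, Lemma 4.4.1], and van Handel [6] does this for chaining functionals. Our covering step, if iterated, would unfold into a chain. The contribution here is a choice of norm and extremal constant which makes iteration unnecessary and gives the tail bound, with its constants, at once.

The theorem is stated in § 2 and proved in § 3. In § 4 the same proof brings the constant $1/5$ arbitrarily close to $1/2$, at the price of a larger threshold.

## § 2. Exponential bounds: the statement

**Theorem 1.** *Let $\mathfrak F$ be a class of $[-1,1]$-valued functions satisfying the measurability assumption of § 1. Let $0<\varepsilon<1$, $0<\delta_0\le1$ and $C\ge1$ be such that*

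$$N(\delta,\mathfrak F)\le\exp(C\delta^{\varepsilon-2}),\qquad 0<\delta\le\delta_0.\tag{1}$$

*If $M\ge M_0:=\max\big(C^{1/2}100^{2/\varepsilon},\ 3(C/2)^{1/2}\delta_0^{-1+\varepsilon/2}\big)$, then for every $n\ge1$*

$$\Pr\Big\{\sup_{\mathfrak F}|\nu_n(f)|>M\Big\}\le(4/5)^{M^2}\le\exp(-M^2/5).\tag{2}$$

**Remark.** Theorem 1 of [13] asserts the bound $8\exp(-M^2/5)$ for

$$M\ge2+\max\Big(37,\ (5C)^{1/2}\big(120(6C)^{1/2}/\varepsilon\big)^{2/\varepsilon},\ 3(C/2)^{1/2}\delta_0^{-1+\varepsilon/2}\Big).\tag{3}$$

Comparing term by term shows that this threshold exceeds $M_0$. Thus Theorem 1 contains Yukich's theorem.

The next example is not needed for the proof. It shows that two natural approaches do not reach these constants without further work.

**Example 2.1.** Let $P$ be uniform on $\{-1,1\}^m$, $m\ge3$, and let $\mathfrak F$ consist of the $m$ coordinate functions. Fix $\varepsilon$. Then (1) holds with $C=1$ and $\delta_0^{\varepsilon-2}=\log m$. Take equality in (3), so that $\log m=(\frac29+o(1))M^2$ as $m\to\infty$. Let first $n\to\infty$, so that the $\nu_n(f)$ become independent standard normal variables, and then $m\to\infty$.

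(a) The mean $a$ of $\sup_{\mathfrak F}|\nu_n(f)|$ is $(\frac23+o(1))M$. Even with the exact mean, the bounded differences estimate $\exp(-(M-a)^2/2)$ gives only $\exp(-(\frac1{18}+o(1))M^2)$.

(b) The variables $\nu_n(f)-\nu'_n(f)$ have variance 2. Their largest absolute value therefore exceeds $M$ with probability
$$m\exp\big(-(\tfrac14+o(1))M^2\big)=\exp\big(-(\tfrac1{36}+o(1))M^2\big).$$

By (b), the intermediate bound $6\exp(-(M+2)^2/5)$ for the symmetrized process in [13, § 3] can fail for functions of both signs. The application of Hoeffding's inequality to the first net there needs values in an interval of length 1. We obtain the whole range $[-1,1]$ by randomizing within rows of 100 points instead of pairs.

## § 3. Proof of Theorem 1

Fix $n\ge1$ and $M\ge M_0$. Arrange $100n$ independent observations with law $P$ in an array $(\xi_{ij})$, $i\le n$, $j\le100$. Independently of the array, choose $\sigma(1),\ldots,\sigma(n)$ independently and uniformly from $\{1,\ldots,100\}$. For $g\colon X\to\mathbf R$ put

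$$Z(g):=n^{-1/2}\sum_{i=1}^n\Big(g(\xi_{i\sigma(i)})-\frac1{100}\sum_{j=1}^{100}g(\xi_{ij})\Big),\qquad \rho(g):=\Big(\frac1n\sum_{i=1}^n\max_j g(\xi_{ij})^2\Big)^{1/2}.$$

Then $Z$ is linear, $\rho$ is a seminorm, $\rho\le1$ on $\mathfrak F$, and $|Z(g)|\le2n^{1/2}\rho(g)$.

For fixed $\sigma$, the process $10Z$ is $\nu_{100n}-\nu'_{100n}$ evaluated at two particular samples: the selected entries, each repeated 100 times, and the whole array. Hence $\sup_{\mathfrak F}|Z(f)|$ is measurable.

**Lemma 3.1.** *For $q\ge1$,*
$$E\sup_{\mathfrak F}\big|\tfrac{99}{100}\nu_n(f)\big|^q\le E\sup_{\mathfrak F}|Z(f)|^q.$$

*Proof.* Fix $\sigma$, and form $\nu_n$ from the $n$ selected entries, which are independent with law $P$. Integrating out the other entries turns $Z(f)$ into $\frac{99}{100}\nu_n(f)$. Apply Jensen's inequality and average over $\sigma$. ∎

Now fix the array. We write $E_\sigma$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm with respect to $\sigma$ alone.

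**Fact 3.2.** *For $q\ge100$,*
$$\|Z(g)\|_q\le2^{1/q}e^{-1/2}q^{1/2}\rho(g)\le\tfrac58\,q^{1/2}\rho(g).$$

*Proof.* If $|Y|\le b$, the second derivative of $\lambda\mapsto\log Ee^{\lambda Y}$ is the variance of $Y$ under a tilted law, and so is at most $b^2$. This gives Hoeffding's lemma [7]: $Ee^{\lambda(Y-EY)}\le e^{\lambda^2b^2/2}$.

We may assume $\rho(g)=1$. Multiplying over the rows gives $E_\sigma e^{\lambda Z(g)}\le e^{\lambda^2/2}$ for all real $\lambda$. Since $y\le e^{y-1}$,
$$E_\sigma\big|q^{-1/2}Z(g)\big|^q\le e^{-q}E_\sigma e^{q^{1/2}|Z(g)|}\le2e^{-q/2}.\qquad∎$$

**Definition.** Put $\theta:=100^{-2/\varepsilon}$ and $q(r):=M^2r^{\varepsilon-2}$ for $0<r\le1$. Thus
$$\theta^{\varepsilon/2}=\tfrac1{100},\qquad r\,q(r)^{1/2}=Mr^{\varepsilon/2},\qquad q(\theta r)\ge q(r)\ge M^2\ge C\theta^{-2}\ge100.$$

**Fact 3.3.** *For $0<r\le1$, the class $\mathfrak F$ is a union of at most $(5/4)^{q(r)}$ sets of $\rho$-diameter at most $\theta r$.*

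*Proof.* If $\mu$ is the empirical measure of the array, then $\rho\le10\|\cdot\|_{L^2(\mu)}$. So $L^2(\mu)$-balls of radius $\delta:=\min(\delta_0,\theta r/20)$ have $\rho$-diameter at most $\theta r$. Apply (1), noting that $\frac29<\log\frac54$ and
$$C\delta_0^{\varepsilon-2}\le\tfrac29M^2\le\tfrac29q(r),\qquad C(\theta r/20)^{\varepsilon-2}\le400\,\theta^\varepsilon q(r)=\tfrac1{25}q(r).\qquad∎$$

*Proof of Theorem 1.* Let $K$ be the least constant such that

$$\Big\|\sup_{f\in A}|Z(f-g)|\Big\|_{q(r)}\le Kr^{\varepsilon/2}\tag{4}$$

whenever $0<r\le1$, $g\colon X\to\mathbf R$, and $A$ is a nonempty subset of $\{f\in\mathfrak F:\rho(f-g)\le r\}$. The left side is at most $2n^{1/2}r$, so $K$ is finite.

Take any such $r$, $g$ and $A$, and write $q=q(r)$. By Fact 3.3, $A$ is a union of nonempty sets $A_1,\ldots,A_m$ of $\rho$-diameter at most $\theta r$, with $m^{1/q}\le5/4$. Pick $f_l\in A_l$. Fact 3.2, together with (4) at radius $\theta r$, gives

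$$\Big\|\sup_{f\in A_l}|Z(f-g)|\Big\|_q\le\|Z(f_l-g)\|_q+\Big\|\sup_{f\in A_l}|Z(f-f_l)|\Big\|_{q(\theta r)}\le\Big(\frac58M+\frac K{100}\Big)r^{\varepsilon/2}.$$

The $q$th power of the supremum over $A$ is at most the sum of the $q$th powers of the suprema over the $A_l$. Passing from the pieces to $A$ therefore costs at most the factor $m^{1/q}\le5/4$. By the minimality of $K$,

$$K\le\frac54\Big(\frac58M+\frac K{100}\Big).\tag{5}$$

As $K$ is finite, this gives $K\le\frac{125}{158}M<\frac{99}{100}\cdot\frac45M$.

Now take $A=\mathfrak F$, $g=0$ and $r=1$ in (4). For every array,
$$E_\sigma\sup_{\mathfrak F}|Z(f)|^{M^2}\le\big(\tfrac{99}{100}\cdot\tfrac45M\big)^{M^2}.$$
Integrating over the array and using Lemma 3.1, we get $E\sup_{\mathfrak F}|\nu_n(f)|^{M^2}\le(\frac45M)^{M^2}$. Markov's inequality gives (2). ∎

## § 4. A variation: larger exponents

No constant above $1/2$ can replace $1/5$ in (2), whatever the threshold. This follows from the central limit theorem for one centred function with values $\pm1$. Bounds with nearly optimal exponent go back to [1] and [9]. Here they follow by changing the number 100.

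**Theorem 2.** *Let $\mathfrak F,\varepsilon,\delta_0,C$ be as in Theorem 1, and let $k\ge100$ be an integer. If $M\ge C^{1/2}\max\big(k^{2/\varepsilon},\,k^{1/2}\delta_0^{-1+\varepsilon/2}\big)$, then for every $n\ge1$*
$$\Pr\Big\{\sup_{\mathfrak F}|\nu_n(f)|>M\Big\}\le\exp\Big(-\Big(\frac12-\frac9k\Big)M^2\Big).$$

*Proof.* Repeat § 3 with rows of length $k$ and $\theta:=k^{-2/\varepsilon}$. The factor $\frac{99}{100}$ in Lemma 3.1 becomes $1-1/k$. Since $q(r)\ge k$, the first inequality of Fact 3.2 allows $e^{-1/2+1/k}$ in place of $\frac58$.

In Fact 3.3 we now have $\rho\le k^{1/2}\|\cdot\|_{L^2(\mu)}$, and we take $\delta:=\min(\delta_0,\theta r/(2k^{1/2}))$. Then
$$C\delta^{\varepsilon-2}\le\max(1/k,\,4k\theta^\varepsilon)\,q(r)=4q(r)/k,$$
so $e^{4/k}$ replaces $\frac54$. Inequality (5) becomes
$$K\le e^{4/k}\big(e^{-1/2+1/k}M+K/k\big).$$

For $k\ge100$ we have $1-1/k\ge1-e^{4/k}/k\ge e^{-2/k}$. Hence $K\le e^{-1/2+7/k}M$, and
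$$\Big(E\sup_{\mathfrak F}|\nu_n(f)|^{M^2}\Big)^{1/M^2}\le e^{-1/2+9/k}M.$$
Markov's inequality completes the proof. ∎
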